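\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Conf}{\mathit{Conf}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Spread}{Spread}
\DeclareMathOperator{\Gather}{Gather}

\title{Temporal Causal Models Compute Step for Step under Interventions on Nearly Half of Their Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Structural Equation Models (TSEMs) describe how the values of variables cause their later values. Gladyshev, Alechina and Logan showed that TSEMs simulate Linear Bounded Automata (LBAs) step for step, but one intervention on one variable can derail their simulation. We prove that, starting from an encoded configuration, every LBA can be simulated step for step while any fixed fraction $\rho<1/2$ of the variables is overwritten at every step. For fixed $\eta>0$ and a sufficiently long tape of $n$ cells over $\Gamma$, our model has bounded ranges, a causal graph of bounded degree, and at most $(1+\eta)\,n\log|\Gamma|/(1-2\rho)$ bits of state. The threshold $1/2$ and the factor $1/(1-2\rho)$ are optimal. For nondeterministic automata some branches abort detectably, which is unavoidable in general. For deterministic automata we find the threshold for every fixed range size; it is $1/4$ for Boolean variables. We also simulate deterministic Turing machines, using countably many variables arranged in layers, with the bound $\rho$ imposed on each layer.
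\end{abstract}

\section{Introduction}

A structural equation model specifies both what a system does and what it would do if some of its variables were set from outside \cite{Pearl,Halpern}. Temporal Structural Equation Models (TSEMs) apply this idea to processes that unfold in discrete time \cite{G25}. Gladyshev, Alechina and Logan \cite{GAL} proposed TSEMs as a model of computation. They constructed \emph{causal calculators} that follow a Linear Bounded Automaton (LBA) step for step, and countable ones that follow a Turing machine. They also suggested using interventions to study transient hardware faults.

Their calculator for $n$ tape cells has $2n+3$ variables. One of these holds the state of the automaton and is a parent of all the others, so a single intervention can change the outcome. We show that step-for-step simulation is still possible when each variable has boundedly many parents and children, and nearly half of all variables are overwritten at every step, forever. Asymptotically, this takes no more bits than are needed just to store the tape through one such intervention.

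Computation with faulty components goes back to von Neumann \cite{vN}. Under random faults, constant space redundancy is possible for storage \cite{Taylor} and for cellular automata \cite{Gacs}. Spielman \cite{Spielman} developed the setting with encoded inputs and outputs, which we adopt. Against worst-case faults, Romashchenko \cite{Rom} tolerates a constant fraction per step, with exponential space overhead. Anshu et al.\ \cite{ABGNV} compile arbitrary circuits into circuits of width $N$ that tolerate a fraction $N^{-o(1)}$, with overhead $N^{o(1)}$ in space and time. Gay and Granha Jeronimo \cite{GJ} simulate quantum circuits sequentially, with space overhead $1+\varepsilon$ and fault fraction $\varepsilon^{O(1)}$. They assume free noiseless classical computation, which in our problem could run the automaton by itself.

A TSEM has no noiseless part, and its equations never change, so even its clock and its program must survive the interventions. Our results concern sequential machines. For these, we know of no earlier simulation under a constant fraction of worst-case faults that has linear size and no slowdown, or that has optimal redundancy at a prescribed fault rate.

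We prove the following, always for encoded initial configurations and, in the case of LBAs, for sufficiently long tapes.
\begin{enumerate}
\item For $\rho<1/2$ and $\eta>0$, every LBA is simulated step for step, under interventions on a fraction $\rho$ of the variables per step, by a TSEM with bounded degree, bounded ranges and at most $(1+\eta)n\log|\Gamma|/(1-2\rho)$ bits. Every run is realised by a branch, and every branch follows a run unless it detectably aborts (Theorem~\ref{thm:main}).
\item For deterministic LBAs, $O(n)$ variables with $q$ values each tolerate every $\rho<(1-1/q)/2$ (Theorem~\ref{thm:q}).
\item Both thresholds and the factor $1/(1-2\rho)$ are optimal, and aborts cannot in general be avoided for nondeterministic LBAs (Theorem~\ref{thm:lower}).
\item Every deterministic Turing machine is simulated step for step by one countable TSEM of bounded degree, under interventions on a fraction $\rho<1/2$ of each of its layers per step (Theorem~\ref{thm:tm}).
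\end{enumerate}

\section{Temporal Causal Models}

We use the models of \cite{GAL}, with nonempty sets of possible next values. Logarithms are binary.

\begin{definition}[TSEM]
A TSEM has a set $\mathcal V$ of variables. Each $Y\in\mathcal V$ has a finite range $\mathcal R(Y)$, a finite set $\mathcal D(Y)\subseteq\mathcal V$ of parents, and an equation $\mathcal F_Y$ that maps each assignment to the parents to a nonempty subset of $\mathcal R(Y)$. The model is deterministic if all these subsets are singletons.
\end{definition}

A \emph{configuration} assigns a value to every variable. The \emph{degree} of a model is the largest number of parents or of children of a variable. Its \emph{size} is $\sum_Y\log|\mathcal R(Y)|$. Except in Section~\ref{sec:tm}, the number $N$ of variables is finite.

\begin{definition}[Intervention]
An intervention $I$ is a possibly infinite set of atoms $Y^t\gets y$, at most one for each variable $Y$ and step $t\ge0$. It is \emph{$\rho$-bounded} if it has at most $\rho N$ atoms for each $t$. A \emph{branch} from a configuration $v$ under $I$ is a sequence $v_0,v_1,\dots$ in which $v_t(Y)=y$ for every atom $Y^t\gets y$ of $I$. Where there is no atom, $v_0(Y)=v(Y)$ and $v_t(Y)\in\mathcal F_Y(v_{t-1}|_{\mathcal D(Y)})$ for $t\geq1$.
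\end{definition}

\section{Encoding Linear Bounded Automata}

An LBA $\cA$ is a nondeterministic one-tape machine confined between two endmarkers. Let $\Gamma$, with $|\Gamma|\ge2$, be the alphabet of the cells between them, and let $\Conf_n$ be the set of configurations with $n$ such cells. A halted configuration counts as its own successor, so runs are infinite. The \emph{view} of a configuration is its state together with the scanned symbol. Number the transitions available from each view $1,\dots,\beta$, with repetitions if necessary. We write $\lambda^b$ for the successor of $\lambda$ under transition $b$, and put $\lambda^0=\lambda$.

\begin{definition}[Robust calculator]
A \emph{$\rho$-robust calculator} for $\cA$ on length $n$ is a finite TSEM with a map $\enc$ from $\Conf_n$ to its configurations and a map $\dec$ from its configurations to $\Conf_n\cup\{\bot\}$. For every $\lambda\in\Conf_n$ and every $\rho$-bounded intervention, the branches from $\enc(\lambda)$ must satisfy:
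\begin{itemize}
\item[(C)] For every run $\lambda=\lambda_0,\lambda_1,\dots$, some branch has $\dec(v_t)=\lambda_t$ for all $t$.
\item[(S)] For every branch, some run $\lambda=\lambda_0,\lambda_1,\dots$ has $\dec(v_t)\in\{\lambda_t,\bot\}$ for all $t$. If $\dec(v_t)=\bot$, then $\dec(v_{t+1})=\bot$.
\end{itemize}
\end{definition}

A branch that reaches $\bot$ \emph{aborts}. Under every $\rho$-bounded intervention, some branch decodes to a final state at step $t$ if and only if some run is in a final state at step $t$. A deterministic calculator never aborts, by (C).

The difficulty is that information held by $o(N)$ variables can be erased in one step. The scanned symbol must therefore be replicated $\Omega(N)$ times, and replaced at every step by another symbol of the encoded tape. Yet no code of constant rate lets all its bits be read robustly with boundedly many queries \cite{KT}. We will keep the neighbourhood of the head in a small fast memory and the rest in a large slow one, and exchange pages between them at constant cost per bit.

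We need some terminology. Objects come in families indexed by $n$, and constants never depend on $n$. We write $\dist$ for relative Hamming distance. A map between words over bounded alphabets is \emph{local} if the input and output lengths are within a constant factor, each output symbol depends on $O(1)$ input symbols, and each input symbol affects $O(1)$ output symbols. A local map increases $\dist$ by at most a constant factor. A composition of boundedly many local maps is local.

A code $E$ is \emph{restorable}, with constant radius $\alpha>0$, if for every $\theta>0$ there is a local map $R_\theta$ such that
\[
z\in E,\quad \dist(x,z)\le\alpha\quad\Longrightarrow\quad\dist(R_\theta(x),z)\le\theta .
\]
The locality may depend on $\theta$. We require $R_\theta$ to be computable in time polynomial in the length and $1/\theta$. Taking $\theta$ below the inverse length then gives exact decoding in polynomial time.

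The next lemma is the core of the paper. Its proof is in the Technical Appendix.

\begin{lemma}\label{lem:core}
Fix $\cA$ and $\eta>0$. For all large $n$ there are a set $X$ and $k=O(1)$ with $k|X|\le(1+\eta)n\log|\Gamma|$, a restorable code $E\subseteq(\{0,1\}^k)^X$, a set $Z\subseteq E$, maps $\iota:\Conf_n\to Z$ and $\pi:Z\to\Conf_n$, and local maps $\Phi_0=\mathrm{id},\Phi_1,\dots,\Phi_\beta$ on $(\{0,1\}^k)^X$, such that
\[
\pi(\iota(\lambda))=\lambda,\qquad \Phi_b(Z)\subseteq Z,\qquad \pi(\Phi_b(z))=\pi(z)^b\quad(z\in Z).
\]
Every symbol of $z\in Z$ contains the view of $\pi(z)$ in a fixed field. All the maps can be constructed and evaluated in time polynomial in $n$. The same holds, with $k|X|=O(n)$, for machines with several tapes of length $n$.
\end{lemma}

The radius of $E$ is small, and we amplify it with expanders. Consider a regular bipartite multigraph with equal sides and normalised second singular value at most $\mu$. Chebyshev's inequality gives:
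\begin{itemize}
\item[(E)] If a $[0,1]$-valued function on one side has mean $m$, then its average over a neighbourhood differs from $m$ by $\gamma$ or more for at most a fraction $\mu^2m/\gamma^2$ of the vertices on the other side.
\end{itemize}
Powers of the graphs of \cite{GG} give explicit examples with any fixed $\mu>0$, constant degree, and any square number of vertices per side. The following is a form of the distance amplification of \cite{ABNNR,AEL,GI}.

\begin{lemma}\label{lem:spread}
Let $\theta>0$ be fixed, $k=O(1)$, and $X$ large. In each case below there are explicit local maps $\Spread:(\{0,1\}^k)^X\to[q]^N$ and $\Gather$ in the reverse direction such that, for all $x$ and $v$,
\[
\dist(v,\Spread(x))\le\rho\quad\Longrightarrow\quad\dist(\Gather(v),x)\le\theta .
\]
\begin{itemize}
\item[(a)] Given $\rho<1/2$ and $\eta>0$, we can take $q$ to be an arbitrarily large constant and $N$ a square with $N\log q\le(1+\eta)k|X|/(1-2\rho)$.
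\item[(b)] Given $q\ge2$ and $\rho<(1-1/q)/2$, we can take $N=O(|X|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $x$ as $k|X|$ bits, padded as needed. Since $k$ is bounded, it suffices to make the fraction of wrong bits arbitrarily small. We use an expander of degree $D$ with small $\mu$.

(a) Fix $\rho'\in(\rho,1/2)$ close to $\rho$. A Reed--Solomon code of length $D$ and dimension $\lceil(1-2\rho')D\rceil$ over a field of size $2^a\ge D$ corrects $\rho'D$ errors. Cut $x$ into $N$ messages for this code, where $N$ is the least square that suffices. Write each codeword on the edges of one left vertex. Each right vertex outputs its $D$ edge symbols, so $q=2^{aD}$ and $N\log q\le(1+o(1))k|X|/(1-2\rho')$. The map $\Gather$ decodes at each left vertex. By (E), it fails at no more than a fraction $\mu^2/(\rho'-\rho)^2$ of them.

(b) Fix $\rho<\rho'<(1-1/q)/2$. Each left vertex writes one bit $x_i$ on all its edges. Each right vertex encodes its $D$ bits in a block, using a $q$-ary code of constant length and relative distance at least $2\rho'$. Such a code exists by the Gilbert--Varshamov bound. For an edge from bit $i$ to block $j$, let $\delta_{ij}(c)$ be the distance from the received block to the nearest codeword whose message has $c$ on that edge. Decode bit $i$ as the $c$ that minimises the average of $\delta_{ij}(c)$ over its edges. If block $j$ has error fraction $e_j$, then $\delta_{ij}(x_i)\le e_j$ and $\delta_{ij}(1-x_i)\ge2\rho'-e_j$. So bit $i$ is correct whenever its neighbouring $e_j$ average less than $\rho'$. Apply (E) again.
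\end{proof}

It remains to handle nondeterminism. The variables choose their values independently, so they need not agree on a transition. We let them vote, and abort when the vote is unclear.

Fix $\rho<1/2$ and put $\gamma=(1/2-\rho)/4$. Take the objects of Lemma~\ref{lem:core}, with radius $\alpha$, and those of Lemma~\ref{lem:spread}(a), with $\theta=\alpha/2$. Assign a variable $Y_p$ to each position $p\in X$, and a position $p_Y$ to each of the $N$ variables, by maps with bounded fibres. Let $\varepsilon>0$ be a constant, to be chosen last. Give each variable a \emph{sample}, namely its neighbours in an expander on two copies of the variables. By (E) we can arrange that, for every colouring of the variables with $\beta+2$ colours, all but $\varepsilon N$ samples are \emph{accurate}: each colour's frequency in the sample differs from its overall frequency by less than $\gamma$.

\begin{definition}[The calculator]\label{def:calc}
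The value of a variable consists of a \emph{datum} in $[q]$, a \emph{vote} in $\{0,\dots,\beta,\bot\}$, and a view. Given a configuration $v$, let $x=R_\varepsilon(\Gather(\mathrm{data}(v)))$. Let $b(p)$ be a most frequent element of $\{0,\dots,\beta\}$ among the votes in the sample of $Y_p$, with ties broken in a fixed way. Put
\[
x'(p)=\Phi_{b(p)}(x)(p)\qquad(p\in X).
\]
The equation for $Y$ prescribes the following.
\begin{itemize}
\item Its next datum is $\Spread(x')(Y)$.
\item Its next view is the view field of $x'(p_Y)$.
\item Its next vote is any element of $\{1,\dots,\beta\}$ if some vote other than $\bot$ has frequency at least $1/2+2\gamma$ in its sample. Otherwise it is $\bot$.
\end{itemize}
\end{definition}

In $\enc(\lambda)$ the data are $\Spread(\iota(\lambda))$, all votes are $0$, and all views are that of $\lambda$. Call $v$ \emph{live}, with \emph{winner} $b$, if a vote $b\ne\bot$ has frequency at least $1/2+\gamma$. If $v$ is not live, put $\dec(v)=\bot$. Otherwise put $\dec(v)=\pi(z)^b$, where $z\in Z$ is within distance $\alpha$ of $\Gather(\mathrm{data}(v))$. If there is no such $z$, the value is immaterial.

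\begin{theorem}\label{thm:main}
Fix an LBA $\cA$, $0\le\rho<1/2$ and $\eta>0$. For all sufficiently large $n$, $\cA$ has a $\rho$-robust calculator on length $n$ of size at most
\[
(1+\eta)\,\frac{n\log|\Gamma|}{1-2\rho},
\]
whose degree and ranges are bounded in terms of $\cA$, $\rho$ and $\eta$. It is deterministic if $\cA$ is. The model, $\enc$ and $\dec$ are computable in time polynomial in $n$. On every branch from an encoded configuration under a $\rho$-bounded intervention, counting votes and views tells whether the branch has aborted and, if not, gives the current state of $\cA$.
\end{theorem}

\begin{proof}
Definition~\ref{def:calc} composes boundedly many local maps, so the degree is bounded. The model is deterministic when $\beta=1$, and the running times follow from the lemmas. The number of bits in a vote and a view depends only on $\cA$, so we may take $q$ large enough that it is at most $\eta\log q$. The size is then at most $(1+\eta)^3n\log|\Gamma|/(1-2\rho)$, and we rescale $\eta$.

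Suppose that $v$ is live with winner $b$, and that $\Gather(\mathrm{data}(v))$ is within $\alpha$ of $z\in Z$. Then $\dist(x,z)\le\varepsilon$. Also $b(p)=b$ whenever the sample of $Y_p$ is accurate. Hence $\dist(x',\Phi_b(z))\le C\varepsilon$, and all but a fraction $C\varepsilon$ of the prescribed views equal that of $\pi(\Phi_b(z))$. Here $C\ge1$ depends on the locality of $\Phi_b$ and on the two assignments, but not on $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le\min(\alpha/2,\gamma)$.

After the intervention, the data of the next configuration $v'$ are within $\rho$ of $\Spread(x')$. Therefore
\[
\dist(\Gather(\mathrm{data}(v')),\Phi_b(z))\le\alpha/2+C\varepsilon\le\alpha .
\]
The fraction of wrong views in $v'$ is at most $\rho+\gamma<1/2$.

Now take a branch from $\enc(\lambda)$ whose configurations $v_0,\dots,v_t$ are live, with winners $b_0,\dots,b_t$. Put $z_0=\iota(\lambda)$ and $z_{i+1}=\Phi_{b_i}(z_i)$. By Lemma~\ref{lem:spread} at step $0$ and induction afterwards, $\Gather(\mathrm{data}(v_i))$ is within $\alpha$ of $z_i$, and the majority view in $v_i$ is that of $\pi(z_i)$. Thus
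\[
\dec(v_i)=\pi(z_i)^{b_i}=\pi(z_{i+1}),
\]
and the state of this configuration is determined by the winner and the majority view. We have $b_0=0$. For $i\ge1$ only intervened variables can vote $0$, so $b_i\ne0$. It follows that $\dec(v_0)=\lambda$ and that $\dec(v_i)=\dec(v_{i-1})^{b_i}$ is a successor of $\dec(v_{i-1})$.

If $v_t$ is not live, every variable with an accurate sample is prescribed the vote $\bot$. At most a fraction $\varepsilon+\rho<1/2$ of the votes in $v_{t+1}$ then differ from $\bot$, so $v_{t+1}$ is not live. This proves (S).

For (C), let the run use transitions $b_1,b_2,\dots$, and put $b_0=0$. At step $t$ let every variable vote $b_t$ if it is allowed to. We claim that $b_t$ has frequency at least $1-\rho-\varepsilon\ge1/2+3\gamma$ in $v_t$. This holds for $t=0$. If it holds at $t$, every variable with an accurate sample may vote $b_{t+1}$ unless it is intervened on, so it holds at $t+1$. The branch is therefore always live, with the required winners.
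\end{proof}

For deterministic automata the range size can be prescribed.

\begin{theorem}\label{thm:q}
Fix a deterministic LBA, $q\ge2$ and $0\le\rho<(1-1/q)/2$. For all large $n$ it has a deterministic $\rho$-robust calculator of bounded degree with $O(n)$ variables, each with $q$ values. The model, $\enc$ and $\dec$ are computable in polynomial time.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:spread}(b) with $\theta=\alpha/2$. Let $\enc=\Spread\circ\,\iota$, and let the equations compute $\Spread\circ\,\Phi_1\circ R_\varepsilon\circ\Gather$. Choose $\varepsilon$ so that $\Phi_1$ maps words within $\varepsilon$ of each other to words within $\alpha/2$. By induction, $\Gather(v_t)$ is within $\alpha$ of $\Phi_1^t(\iota(\lambda))$. The map $\dec$ recovers this codeword and applies $\pi$.
\end{proof}

The converse uses the Singleton and Plotkin bounds, and a hybrid argument in the style of \cite{FLP}.

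\begin{theorem}\label{thm:lower}
Consider a $\rho$-robust calculator on length $n$ with $N$ variables, where $\rho\le1/2$.
\begin{itemize}
\item[(a)] Its size is at least $n\log|\Gamma|/(1-2\rho+2/N)$. Hence, for bounded ranges and $n\to\infty$, the factor $1/(1-2\rho)$ is optimal and $\rho=1/2$ is impossible.
\item[(b)] If all ranges have at most $q$ values and $\rho>(1-1/q)/2$, then $n$ is bounded in terms of $q$ and $\rho$.
\item[(c)] Suppose that the degree is at most $\rho N$, and that some $\lambda\in\Conf_n$ has exactly two successors, which have no common successor. Then some branch aborts under some $\rho$-bounded intervention.
\end{itemize}
\end{theorem}

\begin{proof}
The encodings of two distinct configurations differ in more than $2\lfloor\rho N\rfloor$ variables. Otherwise interventions at step $0$ could make them equal, contradicting (C).

(a) Delete the $2\lfloor\rho N\rfloor$ variables with the largest ranges. The others carry at most a fraction $1-2\rho+2/N$ of the size, and still distinguish at least $|\Gamma|^n$ configurations.

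(b) The encodings have relative distance greater than $2\rho-1/N$. For large $N$ this exceeds $1-1/q$ by a constant, so the Plotkin bound limits their number to a constant. For the remaining $N$, their number is at most $q^N$.

(c) Suppose that no branch aborts. Without interventions, the successors of $\enc(\lambda)$ form a product set, on which $\dec$ takes exactly two values. So two of them, $v$ and $v'$, differ in one variable $Y$ and decode differently. Choose successors $w$ of $v$ and $w'$ of $v'$ that agree outside the children of $Y$. Intervene at step $2$ to give these children their values in $w'$. Then $w'$ can follow both $v$ and $v'$. By (S), $\dec(w')$ is a common successor of $\dec(v)$ and $\dec(v')$, a contradiction.
\end{proof}

\section{Encoding Turing Machines}\label{sec:tm}

To remove the bound on the tape, we link calculators of increasing size. The input is written into one of them. The larger ones receive it and catch up before they are needed.

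\begin{theorem}\label{thm:tm}
Fix a deterministic Turing machine $T$ and $0\le\rho<1/2$. There is a computable deterministic TSEM with bounded degree and ranges, whose variables form layers $\mathcal V_j$, $j\ge j_0$, with $|\mathcal V_j|=\Theta(2^j)$, and which has the following properties.
\begin{itemize}
\item An input of length $n\ge1$ is encoded in polynomial time on one layer of $O(n)$ variables. The other layers start in fixed computable configurations.
\item Suppose that at most $\rho|\mathcal V_j|$ variables of each layer $\mathcal V_j$ are intervened on at each step. Then the configuration of $T$ at step $t$ can be decoded, in time polynomial in $n+t$, from the values at step $t$ of a layer with $O(n+t)$ variables. This layer depends only on $n$ and $t$.
\end{itemize}
\end{theorem}

\begin{proof}
We first describe a chain of copies of one multitape machine. Copy $j$ has tapes of length $2^j$, with heads starting in the middle. Its state contains an outgoing letter, which selects the next transition of copy $j+1$. The lowest copy receives silence. A copy that runs out of tape halts silently.

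Let $a\ge j_0$ be least with $2^a\ge Cn$, for a large constant $C$. Copy $a$ starts with the input on two tapes and ignores incoming letters. It runs $T$ on one tape. Meanwhile it emits the input from the other, followed by an end signal.

Every other copy starts blank, counts steps in unary, and stores and relays what it receives. After the end signal it rewinds its input. For $j>a$ this is finished at a step $t_j\le2n+(j-a)+O(1)$. The copy then performs two steps of $T$ per step while counting back down. It catches up at step $2t_j$, and continues at normal speed.

For large $C$ we have $2t_j\le2^{j-3}$, and no copy $j\ge a$ runs out of tape by step $2^{j-2}$. So copy $a$ holds the current configuration of $T$ for $t\le2^{a-2}$, and copy $j>a$ holds it for $2^{j-3}\le t\le2^{j-2}$.

Apply Lemma~\ref{lem:core} to each copy, with the incoming letter in the role of $b$, and Lemma~\ref{lem:spread}(a) with $\theta=\alpha/2$. For large $j_0$ these apply with constants independent of $j$. Given the values $v_j$ of layer $j$, put $x_j=R_\varepsilon(\Gather(v_j))$. Each position $p$ of $x_j$ reads a letter $b(p)$ from the view field at a position of $x_{j-1}$, chosen by a map with bounded fibres. The next values of the layer are $\Spread(x'_j)$, where $x'_j(p)=\Phi_{b(p)}(x_j)(p)$.

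Suppose that every $\Gather(v_j)$ is within $\alpha$ of its intended codeword. Then all but a fraction $O(\varepsilon)$ of the letters read in each layer are correct, so $x'_j$ is within $O(\varepsilon)$ of the next intended codeword. For small $\varepsilon$ this distance is at most $\alpha/2$, and the supposition holds again after the intervention. It holds at step $0$ by Lemma~\ref{lem:spread}, and hence at all steps.
\end{proof}

\section{Potential Applications}

Soft errors, which \cite{GAL} model as interventions, are covered directly. Our simulation proofs use only that at most $\rho N$ variables disobey their equations at each step. They therefore also cover interventions chosen in response to the history. For the same reason they cover the structure interventions proposed in \cite{GAL}, provided that at most $\rho N$ equations are in altered form at any time.

The results also bear on causal explanations of computations. In \cite{GAL}, a cause is a minimal set of timed assignments on which some intervention prevents the outcome on all branches. Take the outcome to be the event that the decoded state at step $t$ is final, and suppose that some run achieves it. In the calculator of \cite{GAL}, setting one variable prevents this outcome. In ours, (C) implies that every cause contains more than $\rho N$ variables at a single time step. Thus two models of size $O(n)$ can follow the same automaton at the same speed, while their smallest causes have sizes $1$ and $\Omega(n)$. Counterfactuals about the automaton itself remain expressible: setting all variables to $\enc(\lambda')$ continues the simulation from $\lambda'$.

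\section{Discussion and Future Work}

For LBAs, computing under persistent interventions takes no extra steps and asymptotically no more space than storage does. The constants in our construction are large, its causal graph is built from expanders, and different variables have different equations.

We have not determined the optimal size for a prescribed range size $q$, or the threshold for nondeterministic automata with a prescribed $q$. Our proof also relies on a head moving only one cell per step, and does not give a simulation of parallel circuits without slowdown. It would be interesting to know whether every TSEM of bounded degree has a robust step-for-step simulation of linear size.

\begin{thebibliography}{99}\small
\bibitem{ABNNR} N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. \emph{IEEE Trans. Inf. Theory} 38, 1992.
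\bibitem{AEL} N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. \emph{FOCS}, 1995.
\bibitem{ABGNV} A. Anshu, N. Breuckmann, L. Golowich, Q. Nguyen and U. Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.
\bibitem{FLP} M. Fischer, N. Lynch and M. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM} 32, 1985.
\bibitem{GG} O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. Syst. Sci.} 22, 1981.
\bibitem{Gacs} P. G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103, 2001.
\bibitem{GJ} W. Gay and F. Granha Jeronimo. Fault-tolerant quantum computation with a constant fraction of adversarial errors. arXiv:2612.29299, 2026.
\bibitem{G25} M. Gladyshev, N. Alechina, M. Dastani, D. Doder and B. Logan. Temporal causal reasoning with (non-recursive) structural equation models. \emph{AAAI}, 2025.
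\bibitem{GAL} M. Gladyshev, N. Alechina and B. Logan. Temporal causal models as a model of computation. arXiv:2605.06292, 2026.
\bibitem{Gottesman} D. Gottesman. Fault-tolerant quantum computation with constant overhead. \emph{Quantum Inf. Comput.} 14, 2014.
\bibitem{GI} V. Guruswami and P. Indyk. Linear-time encodable/decodable codes with near-optimal rate. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{Halpern} J. Halpern. \emph{Actual Causality}. MIT Press, 2016.
\bibitem{Jennings} S. Jennings. The structure of the group ring of a $p$-group over a modular field. \emph{Trans. AMS} 50, 1941.
\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
\bibitem{Lub} A. Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem{vN} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
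\bibitem{PK} P. Panteleev and G. Kalachev. Quantum LDPC codes with almost linear minimum distance. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{Pearl} J. Pearl. \emph{Causality}. Cambridge University Press, 2000.
\bibitem{Rom} A. Romashchenko. Reliable computations based on locally decodable codes. \emph{STACS}, 2006.
\bibitem{SS} M. Sipser and D. Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory} 42, 1996.
\bibitem{Spielman} D. Spielman. Highly fault-tolerant parallel computation. \emph{FOCS}, 1996.
\bibitem{Taylor} M. Taylor. Reliable information storage in memories designed from unreliable components. \emph{Bell Syst. Tech. J.} 47, 1968.
\bibitem{Zemor} G. Z\'emor. On expander codes. \emph{IEEE Trans. Inf. Theory} 47, 2001.
\end{thebibliography}

\section*{Technical Appendix}

We prove Lemma~\ref{lem:core}. Throughout, $0<\eta\le1/2$, and $\one$ denotes an all-ones word.

\paragraph{A code for the slow memory.}
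We use expander codes \cite{SS} with Z\'emor's decoder \cite{Zemor}, viewed as modules over a group algebra as in \cite{PK}. Choosing a $2$-group will let us operate the code as a stack.

\begin{lemma}\label{lem:tanner}
There are constants $d$, a power of two, and $r\ge(1-\eta)d$ with the following property. For every $L\ge1$ we can construct, in time $2^{O(L)}$, a group $G_L$ of order $2^L$ and a left submodule $S_L\subseteq\F_2[G_L]^d$ such that:
\begin{itemize}
\item[(i)] $G_L$ has $O(1)$ generators, and each element is a product of $O(L)$ of them;
\item[(ii)] as a binary code on $G_L\times[d]$, $S_L$ is restorable and contains $\one$;
\item[(iii)] $S_L$ has elements $g_1,\dots,g_r$ such that the first $r$ components of $g_i$ form the $i$th unit vector of $\F_2[G_L]^r$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrices congruent to the identity modulo $2$ form a subgroup of finite index in $\mathrm{SL}_3(\mathbb Z)$, which therefore has property (T). Consequently it has a finite symmetric generating set for which the Cayley graphs of all its finite quotients have a uniform spectral gap, and hence logarithmic diameter \cite{Lub}. Its reductions modulo $2^m$ are $2$-groups of unbounded order, and consecutive orders differ by a factor of at most $2^9$. A finite $2$-group has quotients of every order dividing its own. This gives $G_L$ and (i).

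Pad the generating set with copies of the identity, so that they form at least half of it and its size is a power of two. Let $s_1,\dots,s_d$ list all products of a fixed length. The bipartite graph whose edge $(g,j)$ joins $g$ to $gs_j$ has a second singular value $\mu$ that tends to $0$ as this length grows, uniformly in $L$.

Choose $\delta\in(0,1/2)$ with binary entropy below $\eta/4$. Take $d$ large, with $\mu\le\delta/8$, and put $u=\lfloor\eta d/2\rfloor$ and $r=d-2u$. Let $U$ be a $2u\times d$ binary matrix with independent uniform rows of even weight, and let $U'$ and $U''$ be its upper and lower halves. The probability that $U$ lacks full rank is at most $2^{2u-d+1}$. The probability that $\ker U'$ or $\ker U''$ contains a nonzero word of weight below $\delta d$ is at most $2\cdot2^{\eta d/4-u}$. Fix $U$ for which neither happens, and order its columns so that the last $2u$ are independent. Let $S_L$ consist of the $(c_1,\dots,c_d)$ with
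\[
\sum_jU'_{ij}c_j=0,\qquad\sum_jU''_{ij}c_js_j=0\qquad(1\le i\le u).
\]
These equations say that the edge bits at each left vertex lie in $\ker U'$, and those at each right vertex lie in $\ker U''$. They define a left submodule. It contains $\one$ because the rows of $U$ have even weight.

The homomorphism $\F_2[G_L]\to\F_2$ that sends every group element to $1$ turns the coefficients of this system into those of $U$. Its kernel is nilpotent, since $G_L$ is a $2$-group. Hence the square coefficient matrix of the last $2u$ unknowns is invertible. We can therefore prescribe $c_1,\dots,c_r$ freely, which gives (iii).

To restore a word, decode to the nearest local codeword at all left vertices, then at all right vertices, and so on. A vertex is decoded wrongly only if at least $\delta d/2$ of its edges are wrong. If the initial error is at most $\delta^2/8$, the wrongly decoded vertices of the first round thus have density at most $\delta/4$. After any round, every wrong edge meets a vertex that was wrongly decoded in that round. If these vertices have density $m\le\delta/4$, then (E) bounds the density in the next round by $16\mu^2m/\delta^2\le m/4$. So $O(\log(1/\theta))$ rounds give $R_\theta$.
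\end{proof}

Choose normal subgroups $G_L=G^{(0)}\supset\dots\supset G^{(L)}=\{1\}$ of $G_L$, each of index two in the previous one, and elements $\tau_j\in G^{(j-1)}\setminus G^{(j)}$. For $e=\sum_{j=1}^Le_j2^{j-1}$ with $e_j\in\{0,1\}$, put
\[
y_e=(1+\tau_1)^{e_1}\cdots(1+\tau_L)^{e_L},\qquad\bar e=2^L-1-e .
\]
Products of this kind go back to Jennings \cite{Jennings}.

\begin{lemma}\label{lem:tri}
The product $y_{\bar e}\,y_f$ is the sum of all group elements if $f=e$, and is $0$ if $f>e$.
\end{lemma}

\begin{proof}
We use induction on $L$, for all $2$-groups with such a chain. The case $L=0$ is trivial. The element $\tau_L$ generates a normal subgroup of order two, so $\nu=1+\tau_L$ is central and $\nu^2=0$. Since $f\ge e$, we have $f_L\ge e_L$. If $f_L>e_L$, the product contains $\nu$ twice and vanishes. Otherwise it equals $\nu w$, where $w$ is the corresponding product for the lower $L-1$ digits. The coefficient of $g$ in $\nu w$ is the coefficient of the coset of $g$ in the image of $w$ in $\F_2[G_L/\langle\tau_L\rangle]$. Apply the induction hypothesis to that image.
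\end{proof}

\paragraph{A code for the fast memory.}
Let $\ell=\lfloor L/6\rfloor$. Identify the set $G_L\times[d]$ with $\F_2^\ell\times W$, where $|W|=d2^{L-\ell}$. Let $H_L$ consist of the words $(x,w)\mapsto f(x)$, where $f$ is a polynomial of degree at most $4$. This is a repeated Reed--Muller code, and it contains $\one$. Locally decodable codes were used for reliable computation in \cite{Rom}.

\begin{lemma}\label{lem:rest}
The code $H_L$ is restorable. So is the tensor product of two restorable binary linear codes.
\end{lemma}

\begin{proof}
Each row $\{x\}\times W$ of a codeword of $H_L$ is constant. It can therefore be restored as a word of $S_{L-\ell}$, say with radius $\alpha$. Suppose that the total error is at most $\alpha^2/62$. Call a row bad if its error exceeds $\alpha$; at most a fraction $\alpha/62$ of the rows are bad. Apply $R_\theta$ to every row, obtaining $F$. The errors outside bad rows now have total density at most $\theta$.

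Read five vectors $h_1(w),\dots,h_5(w)\in\F_2^\ell$ from disjoint bits of $w$, and form
\[
F'(x,w)=\sum_{\emptyset\ne A\subseteq[5]}F\Bigl(x+\sum_{i\in A}h_i(w),\,w\Bigr).
\]
This fixes codewords, because fifth differences of $f$ vanish. Each of its $31$ queries permutes the positions. For fixed $x$ and uniform $w$, each query falls in a uniform row. So in every row of $F'$, at most a fraction $31\alpha/62=\alpha/2$ of the entries query a bad row. The other errors have total density at most $31\theta$, and so exceed $\alpha/2$ in at most a fraction $62\theta/\alpha$ of the rows. Applying $R_\theta$ to every row again leaves error at most $\theta+62\theta/\alpha$.

For a tensor product, let the row and column codes have radii $\alpha_1$ and $\alpha_2$, and let the error be at most $\alpha_1\alpha_2/2$. At most a fraction $\alpha_2/2$ of the rows have error above $\alpha_1$. After restoring all rows, the errors outside those rows have total density at most $\theta$. They exceed $\alpha_2/2$ in at most a fraction $2\theta/\alpha_2$ of the columns. Restoring all columns leaves error at most $\theta+2\theta/\alpha_2$. In both arguments $\theta$ is arbitrary.
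\end{proof}

\paragraph{A tape in $H_L$.}
Let $L$ be large, and let $k_1,\dots,k_4$ be the largest powers of $2,3,5,7$ not exceeding $\ell/4$. Their product $K$ is $\Theta(L^4)$. Name distinct coordinates of $\F_2^\ell$ as $x_{i,j}$, for $1\le i\le4$ and $j\in\mathbb Z/k_i$. By the Chinese remainder theorem, the monomials
\[
m_j=\prod_{i=1}^4x_{i,\,j\bmod k_i}\qquad(j\in\mathbb Z/K)
\]
are distinct. Represent a circular binary tape $(a_j)$ by $\sum_ja_jm_j$. The following operations are linear and local.
\begin{itemize}
\item Shifting all four groups of coordinates cyclically rotates the tape.
\item Taking the fourth difference in the four variables of $m_0$ reads cell $0$, with result $a_0\one$.
\item Multiplying $a\one$ pointwise by $m_0$ and adding it to the word adds $a$ to cell $0$.
\end{itemize}

\paragraph{A stack in $S_L$.}
The stack has $r2^L$ cells $(e,i)$, where $0\le e<2^L$ and $1\le i\le r$. They are filled in order of decreasing $e$, and for each $e$ in order of increasing $i$. Represent the contents by
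\[
c=\sum_{(f,i)\text{ filled}}a_{f,i}\,y_fg_i\in S_L .
\]
To push a bit, given as $a\one$, into cell $(e,i)$, multiply it pointwise by $g_i$, multiply on the left by $y_e$, and add the result to $c$.

To pop the top cell $(e,i)$, compute $y_{\bar e}\,c$ in a copy. All filled cells have $f\ge e$. By Lemmas~\ref{lem:tanner}(iii) and~\ref{lem:tri}, the $i$th component of $y_{\bar e}\,c$ is therefore the constant function $a_{e,i}$ on $G_L$. Copy this component to all $d$ components, obtaining $a_{e,i}\one$. Then erase the cell by adding $a_{e,i}y_eg_i$ to $c$, as in a push.

Multiplication by $1+\tau_j$ takes one copy, $O(L)$ left translations by generators, and one addition. Hence a push or pop takes $O(L^2)$ operations from a bounded list of linear local maps. All intermediate words lie in $S_L$.

\paragraph{Register programs.}
Put $L'=\lceil2\log L\rceil$ and
\[
X=(G_L\times[d])\times(G_{L'}\times[d]).
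\]
A \emph{register} is a binary word on $X$. Each register has a fixed type, either $S_L\otimes S_{L'}$ or $H_L\otimes S_{L'}$. Both codes are restorable by Lemma~\ref{lem:rest}, and both contain $\one\otimes w$ for all $w\in S_{L'}$. A \emph{program} has a finite control, boundedly many registers, and boundedly many instructions, each a local map on the registers. The control may branch on a register that holds a constant word. After every instruction, each register must hold a codeword of its type. Time is counted in instructions.

We run the tape or the stack simultaneously on all lines of $X$ in one direction. Working on one factor of a tensor code at a time is a technique of \cite{Spielman,ABGNV}. The operations above are linear, and their order does not depend on the stored bits. So in the first direction they work equally well with words $w\in S_{L'}$ in place of bits, and with $\one\otimes w$ in place of $a\one$. Every intermediate register is a sum of terms $c\otimes w$, where $c$ is an intermediate word of the procedure for bits, and so it has the right type. In the same way, a register of type $H_L\otimes S_{L'}$ is a stack in the second direction, whose entries are words of $H_L$.

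A tape register $f\otimes\one$ is an ordinary binary work tape of length $K$, on which the control can move, read and write in constant time. We may thus let the control be a multitape machine using space $O(L^3)$. Its work tapes hold the stack counters, markers for the lengths used below, and tables expressing the $\tau_j$ of both groups in the generators. These are part of the initial contents. By scanning a counter and a table, the control performs a stack operation in total time $O(L^2)$ in the first direction and $O(L'^2)$ in the second.

\paragraph{Moving a page in linear time.}
Let $B=r2^{L'}=\Theta(L^2)$, and let $c_1,\dots,c_B$ be the words $y_eg_i$ of $S_{L'}$ in stack order. A word $\sum_ha_hc_h$ carries $B$ bits. A \emph{bank} is a register of type $S_L\otimes S_{L'}$, used as a stack of such words. It holds $r2^LB=(r/d)^2|X|$ bits.

We keep two stacks in an array of $J$ banks, growing from opposite ends and passing to the next bank when one is full. The control remembers the two current banks. All banks share the same auxiliary registers, as in the memory--processor architectures of \cite{Gottesman,GJ}.

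A \emph{page} consists of $L$ words $w_j=\sum_ha_{jh}c_h$, $0\le j<L$, and so of $P=LB=\Theta(L^3)$ bits. To fetch a page, pop its words and write them into a blank tape register in the first direction. This takes time $O(L^3)$ and produces
\[
\sum_{j<L}m_j\otimes w_j=\sum_{h=1}^B\Bigl(\sum_{j<L}a_{jh}m_j\Bigr)\otimes c_h .
\]
The right-hand side is a full stack in the second direction. Pop its $B$ entries. Each arrives as $(\sum_ja_{jh}m_j)\otimes\one$, which is a work tape holding $L$ bits. Append these bits to the work tape that is to hold the page. The total time is
\[
O(L^3)+B\cdot O(L'^2+L)=O(P).
\]
Reversing these steps stores a page in time $O(P)$.

\paragraph{A long tape with constant time per move.}
Divide a binary tape of $s$ cells into pages, and add three blank pages at each end. Keep five consecutive pages on five work tapes. Keep the pages to their left and right in the two stacks. Initially the simulated head is in the middle page. On each of the other cached pages, the head waits at the end facing the simulated head, so crossing a page boundary takes constant time.

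A clock tape divides the moves into phases of $P$ moves. We maintain the invariant that, at the start of a phase, the cached pages are $i-2,\dots,i+2$ and the head is in a page $i'\in\{i-1,i,i+1\}$. During the phase the head stays within pages $i'-1,i',i'+1$, all of which are cached.

If $i'=i+1$, a background process stores page $i-2$ and fetches page $i+3$ onto the freed work tape. The head visits neither page in this phase. The case $i'=i-1$ is symmetric, and for $i'=i$ there is nothing to do. The background process has its own auxiliary registers and takes time $O(P)$. It therefore finishes within the phase if we run a constant number of its instructions with each move. The cache is then centred on $i'$, and the invariant holds again. Thus every move takes $O(1)$ instructions.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Cut the tape of $\cA$, including its endmarkers, into blocks of a constant length $w$, the last possibly shorter. There are at most $4w|\Gamma|^w$ possible blocks. For large $w$ and $n$, their binary codes occupy $s\le(1+\eta)n\log|\Gamma|$ cells, with $s=\Theta(n)$. The control holds the state of $\cA$, the current block and the head position within it. When the head leaves the block, the control writes the block back and reads its neighbour. Given $b$, the program therefore performs transition $b$ in at most $\kappa=O(1)$ instructions, after which it waits.

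Store the control state in further registers, as constant words, with the view in a fixed field. One instruction of the program now becomes a single local map. Each position reads its own copy of the control state and its own bits of the tested registers. It computes its own symbol of the result of the selected instruction, and its next control state. This is local because there are boundedly many instructions, each local. For $b\ge1$, let $\Phi_b$ write $b$ into the control and apply this map $\kappa$ times.

Let $k$ be the number of registers, and let $E$ be the direct product of their types. It is restored register by register. Let $\iota(\lambda)$ be the initial contents described above, and let $Z$ consist of everything reachable from these contents by the maps $\Phi_b$. Then $Z\subseteq E$. To compute $\pi(z)$, finish any pending page transfer, pop all pages, and read off the configuration from the pages and the control. The stated identities hold by construction, and all these computations take polynomial time.

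It remains to count bits. Fix a large constant $J_0$, and choose the largest $L$ with $J_0|X|\le s$. For large $L$, increasing $L$ by one multiplies $|X|=d^22^{L+L'}$ by at most four. So $J_0\le s/|X|<4J_0$, and $P=O(\log^3n)$. The two stacks together hold at most $s+O(P)$ bits, so
\[
J=\left\lceil\frac{s+O(P)}{(r/d)^2|X|}\right\rceil+2=O(J_0)
\]
banks suffice. The number of auxiliary registers does not depend on $J$. The control depends on $J$ only through its two bank pointers, and so occupies $O(\log J)$ registers. Therefore
\[
k|X|\le\frac{s+O(P)}{(1-\eta)^2}+O\Bigl(\frac{\log J_0}{J_0}\Bigr)s,
\]
where the implied constants do not depend on $J_0$. Choosing $J_0$ large and rescaling $\eta$ gives the required bound. Since $J$ takes boundedly many values, all constants are independent of $n$.

For a machine with several tapes, use one copy of this memory for each tape.
\end{proof}

\end{document}
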